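\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\I}{{\bf I}}
\newcommand{\F}{{\cal F}}
\newcommand{\head}[1]{\medskip{\bf #1}}
\begin{document}

\title{{\bf MESSAGE LOSSES NEAR CRITICAL LOAD WHEN THE TRANSMISSION TIME
DEPENDS ON THE MESSAGE SIZE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages with a random number of packets arrive in a Poisson stream at a
buffer of $N$ packets and are transmitted in order of arrival. A message that
does not fit is refused. Its transmission time may depend on its size. We let
$N\to\infty$ while the load $1+\varepsilon$ tends to 1, with $\varepsilon N$
tending to a real number or to $+\infty$. If sizes and transmission times have
a nondegenerate limit law and their second moments converge, we find the exact
first-order asymptotics of the refused load. If the sizes also take finitely
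many values, we find the exact first-order asymptotics of the loss probability
for each size. Abramov's heavy-traffic formula, derived for a substitute model
with transmission times independent of the sizes, then has to be corrected by a
factor determined by a one-dimensional Markov chain. This factor is less than 1
when longer messages take longer on average. An application to redundant
packets is given.
\end{abstract}

\section{Introduction}
\indent

{\bf 1.1. Earlier work and description of the system.}
A message occupies as many places in a buffer as it has packets, and a long
message usually takes longer to transmit than a short one. It is lost if it
does not fit into the buffer or if it is corrupted.

Abramov [2] studied these losses for a large buffer. He described the system
with size-dependent transmission times as a hard problem, and simplified it in
three ways. The sizes were bounded, the transmission times were independent of
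the sizes, and the buffer was replaced by an $M/GI/1$ queue with a random
number $\zeta$ of waiting places. His main result near critical load
[2, Theorem 5.3] is the formula
\[
\Pi=\Big(D+\frac{e^{2C/\tilde\varrho_2}}{e^{2C/\tilde\varrho_2}-1}\Big)
\varepsilon+o(\varepsilon)\tag{1.1}
\]
for the loss probability. Here the load is $1+\varepsilon$,
$\varepsilon\downarrow0$, $\varepsilon\zeta\to C>0$, and the probability $p$ of
corruption satisfies $p/\varepsilon\to D$. The normalized transmission time has
a bounded third moment, and its second moment tends to $\tilde\varrho_2$.

For messages of a fixed size the system is the $M/GI/1/n$ queue. Its losses are
studied by Abramov [1], Baiocchi [6] and Whitt [14], and the survey [3] gives
later developments. Several other relatives of the system have been analyzed.
Gouweleeuw [9] approximates the loss probability for batch arrivals with
complete rejection. Zwart [15] finds large-buffer asymptotics when the bound is
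on the workload. Atar and Shifrin [5] treat multiclass finite buffers in heavy
traffic when admission and scheduling are controlled. The system itself is a
queue with customers of random volume and limited memory. Tikhonenko,
Zi\'o\l kowski and Stachowiak [13] give exact loss formulae for some queues of
that class and estimates for others. We know of no earlier exact asymptotics
near critical load when a general transmission time depends on the size.

\head{1.2. The queueing model.}
Messages arrive in a Poisson stream of rate $\lambda$. The $i$th message has
$\nu_i\ge1$ packets (its {\it size}) and transmission time $\chi_i$. The pairs
$(\nu_i,\chi_i)$ are independent copies of $(\nu,\chi)$, independent of the
stream. The buffer has $N$ places. A message is accepted if it finds at least
$\nu_i$ free places, and is {\it refused} otherwise. Accepted messages are
transmitted one at a time in order of arrival, and keep their places until
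their transmission ends. A message of size $j$ is corrupted with probability
$p_j$, independently of everything else. Corruption does not affect the queue.
A message is {\it lost} if it is refused or corrupted.

All parameters may depend on $N$. Put
\begin{gather*}
q_j=\P\{\nu=j\},\qquad m=\E\nu,\qquad n=N/m,\qquad p=\sum_j q_jp_j,\\
b_j=\lambda\E(\chi\mid\nu=j),\qquad \varrho=\lambda\E\chi=1+\varepsilon,
\qquad\varrho_2=\lambda^2\E\chi^2 .
\end{gather*}
Let $r_j$ be the stationary probability that a message of size $j$ is refused.
The refusal probability, the refused load and the loss probability are
\[
r=\sum_jq_jr_j,\qquad \ell=\sum_jq_jb_jr_j,\qquad
\Pi=p+\sum_jq_j(1-p_j)r_j.\tag{1.2}
\]
We use two conditions as $N\to\infty$. A tilde marks the characteristics of
the limit law.

\smallskip
(A) {\it The pair $(\nu,\lambda\chi)$ converges in distribution to
$(\tilde\nu,\tilde\chi)$, with $\E\nu^2\to\E\tilde\nu^2<\infty$ and
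$\varrho_2\to\tilde\varrho_2=\E\tilde\chi^2<\infty$. The limit is nondegenerate
in the sense that $\tilde b_j=\E(\tilde\chi\mid\tilde\nu=j)>0$ whenever
$\tilde q_j>0$. Also $\varepsilon\to0$ and
$\varepsilon n\to C\in(-\infty,+\infty]$.}

\smallskip
(B) {\it The sizes belong to a finite set $S$ not depending on $N$, and
$\tilde q_j>0$ for $j\in S$.}

\smallskip
Under (B) we write $d=\max S$ and suppose that $\gcd S=1$. This is achieved by
changing the unit of size.

\head{1.3. The difficulty and the method.}
The state of the system is a list of about $n$ sizes, so the one-dimensional
recurrence used in [2] is not available. Large messages are refused more often
than small ones. This changes the composition of the queue, and hence the rate
at which space is freed about $n$ transmissions later.

For the refused load we apply test functions to the stationary equation, as in
Braverman, Dai and Miyazawa [8]. To divide this load among the sizes we must
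know which messages leave the buffer when it is almost full, an event whose
probability can be of order $1/N$. We prove that their sizes asymptotically
have the original distribution. The proof adapts two ideas. One is coupling by
change of measure, due to Arnaudon, Thalmaier and Wang [4]. The other is the
principle of Reiman and Williams [12] that reflection does not charge the
corners of an orthant. We prove the versions that we need.

\head{1.4. What is proved?}
Put
\[
\psi(x)=\frac{x}{1-e^{-2x/\tilde\varrho_2}},\qquad
\psi(0)=\frac{\tilde\varrho_2}{2},\qquad
\Psi_N=\frac{\psi(\varepsilon n)}{n}.
\]
Theorem 4.1 states that $\ell\sim\Psi_N$ under (A). It needs none of the three
simplifications of [2] and no third moment. The main result, Theorem 5.1,
states that under (A) and (B)
\[
r_j\sim\kappa_j\Psi_N,\qquad j\in S,
\]
where the constants $\kappa_j$, defined in (2.5), depend only on the law of
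$(\tilde\nu,\tilde\chi)$. Consequently the fraction in (1.1) must be multiplied
by $\kappa=\sum\tilde q_j\kappa_j$. We have $\kappa=1$ if $\tilde b_j$ is
constant, and $\kappa<1$ if $\tilde b_j$ is nondecreasing and not constant.

These are first-order results, and we give no rate for the remainders. We do
not treat $\varepsilon n\to-\infty$, a fixed load $\varrho\ne1$, or the
individual probabilities $r_j$ for unbounded sizes.

\head{1.5. Plan of the paper.}
Section 2 gives exact relations and defines the constants $\kappa_j$. Section 3
contains the estimates. Section 4 deals with the refused load and the busy
period, and Section 5 with the loss probabilities. Section 6 determines when it
pays to add a redundant packet to a fraction of order $1/n$ of the messages.

\section{Characteristics of the stationary system}
\indent

We use the branching description of a queue, which goes back to Kendall [10].
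Give each message its own Poisson stream, which supplies the arrivals during
its transmission if it is accepted. Let $a_i$ be the number of points of the
$i$th stream in time $\chi_i$. The pairs $(\nu_i,a_i)$ are independent copies
of a pair $(\nu,a)$ with $\E(a\mid\nu=j)=b_j$ and $\E a(a-1)=\varrho_2$. Under
(A) this pair converges in distribution, $\E(a-1)^2\to\tilde\varrho_2$, and
$\nu^2$ and $a^2$ are uniformly integrable in $N$.

We keep refused messages in the queue as entries that take no space and no
time, and call the enlarged queue the {\it list}. {\it Step} $i$ begins when
message $i$ reaches the head of the list. If $i$ was refused, it is deleted at
once. Otherwise the next $a_i$ messages arrive, and then $i$ is deleted. If the
list is now empty we put $I_i=1$, and message $i+1$ arrives at an empty buffer.
Otherwise $I_i=0$.

Let $X_i$ be the free space found by message $i$ on arrival, and let
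$J_i=\I\{\nu_i>X_i\}$. Let $Q_i\ge1$ be the length of the list and $U_i$ the
free space at the beginning of step $i$. With $t_i=i+Q_i$ we have
\[
Q_{i+1}=Q_i+a_i-1-a_iJ_i+I_i,\qquad
U_i=N-\sum_{k=i}^{t_i-1}\nu_k(1-J_k)\ge0.\tag{2.1}
\]
Define $g(k)<k$ by $t_{g(k)}\le k<t_{g(k)+1}$. Unless it finds the buffer
empty, message $k$ arrives during the transmission of message $g(k)$. The
{\it volume} of a set of messages is the sum of their sizes.

The process regenerates when the list empties. The cycles have finite mean,
because only finitely many sizes are ever accepted and $N$ transmissions
without arrivals suffice to empty the buffer. We take the stationary version,
indexed by all integers. Let $\F_i$ be generated by $(\nu_k,a_k,I_k)$,
$k\le i$. Then $Q_{i+1}$ and $X_{i+1}$ are $\F_i$-measurable, and the pairs
$(\nu_k,a_k)$, $k>i$, are independent of $\F_i$. In particular
$r_j=\P\{X_0<j\}$ and $\ell=\E a_0J_0$. The variable $U_0$ is determined by
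$\F_{-1}$ and $\nu_0,\dots,\nu_{t_0-1}$.

Put $\pi_0=\E I_0$. Let $P$ and $R$ be the numbers of transmitted and refused
messages in a busy period.

\head{Lemma 2.1.} {\it For every Lipschitz function $F$ on $\{0,1,\dots\}$,
\begin{multline*}
\E[F(Q_0+a_0-1)-F(Q_0)]+\pi_0[F(1)-F(0)]\\
=\E J_0[F(Q_0+a_0-1)-F(Q_0-1)].\tag{2.2}
\end{multline*}
Moreover,
\[
\ell=\varepsilon+\pi_0,\qquad \E P=\frac{1-r}{\pi_0\P\{\nu\le N\}}.\tag{2.3}
\]
If the sequence $Z_k\ge0$ is stationary jointly with the system, then}
\[
\E Z_0=\E\sum_{k=t_0}^{t_1-1}Z_k.\tag{2.4}
\]

{\bf Proof.} The variable $F(Q_1)-F(Q_0)$ is integrable. Its mean is zero by
stationarity, as is seen by truncating $F$. With (2.1) this gives (2.2). Taking
$F(x)=x$ gives the first part of (2.3), and the second is the renewal reward
theorem. Finally, $\E[Z_0;\,g(0)=-k]=\E[Z_k;\,g(k)=0]$, and summation over $k$
gives (2.4).

\medskip

Under (A) and (B) we define the {\it boundary chain} on $\{0,1,\dots\}$. A step
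from the state $u$ is made as follows. Draw $(\tilde\nu,\tilde\chi)$, and then
a Poisson number, with mean $\tilde\chi$, of independent sizes with law
$(\tilde q_j)$. Present these sizes in turn, starting from the value $u$. Each
is subtracted from the current value if it does not exceed that value, and is
refused otherwise. Finally add $\tilde\nu$. Let $\theta_j(u)$ be the expected
number of presented sizes that meet a current value less than $j$.

\head{Lemma 2.2.} {\it The boundary chain has a nonzero invariant measure $w$,
unique up to a factor. It is positive exactly on $\{u\ge\min S\}$.}

\medskip
{\bf Proof.} Every step ends in this set. Every large integer is a sum of
elements of $S$. Hence any $v\ge\min S$ is reached from any state by enough
steps with no presented size, followed by one suitable step with
$\tilde\nu=\min S$. So the chain is irreducible on this set. Until a refusal
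occurs, it moves as a nondegenerate random walk, whose mean is zero since
$\E\tilde\chi=1$. Such a walk cannot stay nonnegative, so refusals occur
infinitely often. A step with a refusal ends below $2d$. Thus the chain is
recurrent, which proves the lemma.

\medskip
We put
\[
\theta_j=\sum_uw(u)\theta_j(u),\qquad
\kappa_j=\frac{\theta_j}{\sum_{i\in S}\tilde q_i\tilde b_i\theta_i},\qquad
\kappa=\sum_{j\in S}\tilde q_j\kappa_j.\tag{2.5}
\]
The proof of Theorem 5.1 shows that the $\theta_j$ are finite. They are
positive and strictly increasing in $j$, since each value $x\ge0$ is met with
positive probability from all large states.

\section{Auxiliary results. The almost full buffer}
\indent

Condition (A) is assumed throughout this section, and $N$ is large. The letters
$c,c_0,c_1$ denote positive constants not depending on $N$, and $c$ may change
from line to line. The first lemma is a version of the estimate of Baum and
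Katz [7].

\head{Lemma 3.1.} {\it For each $N$ let $\xi_k$ be either independent
identically distributed centered variables whose squares are uniformly
integrable in $N$, or martingale differences bounded by $1$. For every
$\eta>0$, with probability $1-o(1/N)$,}
\[
\Big|\sum_{k=s}^{t-1}\xi_k\Big|\le\eta(N+|s|)\qquad
\mbox{\it for all } s\le t\le0.\tag{3.1}
\]

{\bf Proof.} For $L\ge N$ let $M_L$ be the largest modulus of a partial sum of
$\xi_{-L},\dots,\xi_{-1}$. In the first case truncate the terms at $\delta L$.
This shifts the means of the sums by at most $\E\xi_0^2/\delta$. Doob's
inequality for fourth moments gives, for large $N$,
\[
L\,\P\{M_L>\eta L/4\}\le\delta^{-2}\E[\xi_0^2;\,|\xi_0|>\delta N]
+c\eta^{-4}(\delta^2+1/N).
\]
As $\delta$ is arbitrary, the left side tends to zero uniformly in $L\ge N$. In
the second case this follows from Azuma's inequality. It remains to sum the
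probabilities over $L=N,2N,4N,\dots$

\medskip
The next lemma is a form of state space collapse (compare Reiman [11]), with an
error small enough to be used at the moments of refusal.

\head{Lemma 3.2.} {\it For every $\delta>0$,}
\[
\P\{Q_0>(1+\delta)n\}=o(1/N),\qquad
\E[a_0J_0;\,|Q_0-n|>\delta n]=o(1/N).
\]

{\bf Proof.} Let $\delta<1/4$. Choose a finite set $S_0$ of sizes with
$\tilde q_j>0$ such that $\E[\nu;\,\nu\notin S_0]\le\delta/8$ for large $N$.
There is $c_0$ such that $\P\{a\ge1\mid\nu=j\}\ge c_0j$ for $j\in S_0$. Let
${\cal G}\in\F_{-1}$ be the event that (3.1) holds for $a_k-1$, for the
centered versions of
\[
\nu_k,\qquad \nu_k\I\{\nu_k\notin S_0\},\qquad a_k\I\{a_k>\delta^{-1/2}\},
\]
and for the martingale differences
$J_k(\I\{a_k\ge1\}-\P\{a_k\ge1\mid\nu_k\})$. Here $\eta$ is sufficiently small
in terms of $\delta$ and $c_0$. Since $\varepsilon\to0$, Lemma 3.1 gives
$\P({\cal G})=1-o(1/N)$.

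We first show that on ${\cal G}$
\[
Q_i\le(1+2\delta)n+\delta|i|\qquad\mbox{for all }i\le0.\tag{3.2}
\]
Suppose that $Q_i>(1+\delta)n$. Let $s<i$ be the last index with
$Q_s\le(1+\delta)n$, and let $L=i-s$. The list does not empty in steps
$s,\dots,i-1$, so
\[
Q_i\le(1+\delta)n+\eta(N+|s|)-\sum_{k=s}^{i-1}a_kJ_k.\tag{3.3}
\]
Cover the indices $s+1,\dots,i-1$ by the successive lists $[k,t_k)$, where
$k=s+1,t_{s+1},\dots$ Each has length greater than $(1+\delta)n$ and accepted
volume at most $N$. Hence the accepted volume in $[s,i)$ is at most
$2N+mL/(1+\delta)$.

If $L\ge8(N+|i|)/\delta$, then $N+|s|\le2L$, and the refused messages of
$[s,i)$ with sizes in $S_0$ have volume at least
\[
\frac{m\delta L}{1+\delta}-2N-\frac{\delta L}{8}-4\eta L\ge\frac{\delta L}{4}.
\]
The sum in (3.3) is then at least $c_0\delta L/4-2\eta L$. For small $\eta$
this contradicts $Q_i>(1+\delta)n$. So $L<8(N+|i|)/\delta$, and for small
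$\eta$ relation (3.3) gives (3.2).

Now suppose in addition that $J_0=1$ and $\nu_0\le\eta N$, and write $g=g(0)$.
The accepted volume in $[g,0)$ exceeds $(1-\eta)N$. Since $|g|\le Q_{g+1}$,
relation (3.2) gives $|g|\le(1+4\delta)n\le2N$. The whole volume of $[g,0)$
therefore differs from $m|g|$ by at most $3\eta N$. It follows that
$|g|\ge(1-4\eta)n$ and that at most $5\delta N$ messages of $[g,0)$ are
refused. Hence
\[
\sum_{k=g}^{-1}a_kJ_k\le5\delta^{1/2}N+2\delta^{1/2}N\E a^2+3\eta N.
\]
Summing (2.1) from $g+1$ to $-1$, we get $Q_0\ge(1-c\delta^{1/2})n$, where $c$
does not depend on $\delta$. The excluded cases contribute
\[
\E[a_0;\,{\cal G}^c]+\E[a_0;\,\nu_0>\eta N]\le
\varrho\P({\cal G}^c)+\frac{\E[a\nu;\,\nu>\eta N]}{\eta N}=o(1/N).
\]
As $\delta$ is arbitrary, the lemma is proved.

\medskip
In the rest of the section (B) is also assumed. Then $r_j\le c\ell$ for
$j\in S$. Given $\F_{-1}$ and all the sizes, the law of $a_0$ is that of $a$
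given $\nu=\nu_0$. It is therefore bounded by a constant multiple of the law of
$a$.

\head{Lemma 3.3.} {\it For all integers $x\ge1$ we have
$\P\{U_0\le x\}\le c\ell x$. In particular $1/N=O(\ell)$, and}
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\ \ell^{-1}
\E[a_0;\,M<U_0\le2da_0]=0.\tag{3.4}
\]

{\bf Proof.} Put $G(x)=\P\{U_0\le x\}$ and $H=\max_{1\le x\le N}G(x)/x$. Since
$G(N)=1$, we have $G(x)\le Hx$ for all $x\ge1$. If $U_0\le x<a_0$ and $J_0=0$,
then a message is refused in step 0. By (2.4) this gives $G(x)=O(r)=O(\ell)$
for each fixed $x$. So let $x_0\le x\le N$, where $x_0\ge d$ is a large
constant. Put $L=x^2$ and
\[
\Gamma=\max_{t\le L}\Big|\sum_{k=0}^{t-1}(\nu_k-m)\Big|
+\Big|\sum_{k=0}^{L-1}(b_{\nu_k}-\varrho)\Big|.
\]
Hoeffding's inequality gives $\P\{\Gamma>kx\}\le4e^{-ck^2}$.

Replace $\nu_0,\dots,\nu_{L-1}$ by independent copies, keeping $\F_{-1}$ and
the other sizes, and mark the new quantities by a prime. Then $U_0'$ has the
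law of $U_0$ and is independent of $\Gamma$, while $\Gamma'$ is independent of
$(U_0,\Gamma)$. Before step 0 the two systems have the same order of arrivals
and departures, and the same departing sizes. Consider the last refusal among
messages $0,\dots,t_0-1$ in the primed system. It leaves free space less than
$d$, and from then until step 0 the primed system accepts everything. Therefore
\[
U_0'\le U_0+d+2\Gamma+2\Gamma'.
\]
If there is no such refusal, the same bound follows by starting from the common
value $X_0$. Take an integer $A$ with $\P\{\Gamma'\le Ax\}\ge1/2$. Splitting
according to $kx<\Gamma\le(k+1)x$, we obtain
\[
\P\{U_0\le x,\ \Gamma>Ax\}\le8\sum_{k\ge A}G((4k+4)x)e^{-ck^2}
\le\frac{Hx}{2},\tag{3.5}
\]
provided that the constant $A$ is large enough.

For an integer $M$ define
\[
E_1=\Big\{\sum_{k=0}^{L-1}a_k\ge L+(M+1)x\Big\},\quad
E_2=\Big\{\sum_{k=t_0}^{t_0+L+Mx-1}\nu_k\ge mL+(A+2)x\Big\}.
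\]
The event $E_2$ is independent of $U_0$. By Chebyshev's inequality we can fix
$M>A+2$ so that $\P(E_2^c)\le d^2(M+1)/(M-A-2)^2\le1/4$. Put
$E=\{U_0\le x,\ \Gamma\le Ax\}\cap E_2$. By (3.5),
\[
G(x)\le\tfrac34Hx+\P(E).
\]
Given $\F_{-1}$ and all the sizes, $a_0,\dots,a_{L-1}$ are independent. Their
variances are bounded away from zero and their squares are uniformly
integrable. On $E$ the conditional mean of their sum is at least $L-(A+c)x$,
because $\varepsilon\ge-c/N$ and $x\le N$. For large $x_0$, Lindeberg's theorem
therefore gives $\P(E\cap E_1)\ge c_1\P(E)$.

Finally put
\[
\Lambda=\sum_{k=0}^{L-1}a_kJ_k+\sum_{k=t_0}^{t_L-1}\nu_kJ_k .
\]
By (2.4), $\E\Lambda\le L(\ell+dr)\le c\ell x^2$. On $E\cap E_1$ we have
$\Lambda\ge x$. Otherwise (2.1) would give $t_L-t_0\ge L+Mx$ and
\begin{align*}
U_L&=U_0+\sum_{k=0}^{L-1}\nu_k(1-J_k)-\sum_{k=t_0}^{t_L-1}\nu_k(1-J_k)\\
&<x+(mL+Ax)-(mL+(A+2)x)+x=0.
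\end{align*}
So $\P(E)\le c\ell x$ by Markov's inequality. Thus $H\le\frac34H+c\ell$, which
proves the first statement. Taking $x=N$ gives $1/N=O(\ell)$. The expression in
(3.4) is at most $c\E[a^2;\,2da>M]$, and the lemma is proved.

\medskip
We now introduce a variable $Y$. It imitates a lower bound for the free space
at the time when the messages arriving in step 0 reach the head of the list.
Let $\sigma_k$ be auxiliary variables, conditionally independent given the
whole process, where $\sigma_k$ is distributed as the volume arriving during
the transmission of a message of size $\nu_k$. Let $\Delta_i$ be the sum of
$\nu_k-\sigma_k$ over the messages $k$ accepted during the transmission of $i$,
with $\Delta_i=0$ if $J_i=1$. Let $K=\lfloor\sqrt N\rfloor$, and let $T$ be
uniform on $\{1,\dots,K\}$ and independent of everything else. Put
\[
Y=\max_{0\le l\le T}\sum_{i=-l}^{-1}\Delta_i,\qquad X=\min(X_0,d).
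\]

{\bf Lemma 3.4.} {\it For fixed $j\in S$, $x$, $u$ and any fixed set $B$ of
integers,}
\[
\P\{\nu_0=j,\,X=x,\,U_0=u,\,Y\in B\}=q_j\P\{X=x,\,U_0=u,\,Y\in B\}+o(\ell).
\]

{\bf Proof.} Choose $d_0>d$ such that every integer in $[d_0-d,d_0]$ is a sum
of elements of $S$. Let ${\cal H}\subset\F_{-1}$ be the information consisting
of the stopping time $g=g(0)$, of $\F_g$, and of $\nu_{g+1},\dots,\nu_{-1}$. It
determines $X$, and it determines which of the messages $g+1,\dots,-1$ are
accepted. Let $W$ be the number of these. Given ${\cal H}$ and $\nu_0$, the
sequences of sizes that arrive in the rest of step $g$ and during these $W$
transmissions are independent. Their laws do not depend on $\nu_0$.

If $U_0=u$, then
\[
\frac{N-u}{d}\le Q_0\le1+a_g(1-J_g)+\sum_{g<k<0}a_k(1-J_k).
\]
By (2.4), $\P\{a_g(1-J_g)>N/(3d)\}\le\E[a;\,a>N/(3d)]=o(1/N)$. If
$W<(d_0+2)K$, the last sum has conditional mean and variance $O(K)$. Chebyshev's
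inequality now gives
\[
\P\{U_0=u,\ W<(d_0+2)K\}=o(1/N).\tag{3.6}
\]

Condition on ${\cal H}$, with $W\ge(d_0+2)K$, and compare two copies of the
system in which $\nu_0=j$ and $\nu_0=j'$. Just after the arrival of message 0
their free spaces differ by at most $d$. Identical inputs preserve this
property. Indeed, the difference of two free spaces $v<v'$ changes only when a
size $i$ with $v<i\le v'$ arrives, and $|v'-v-i|\le d$. We give both copies the
same input in the rest of step $g$.

Divide the next $(d_0+1)K$ transmissions into $K$ blocks of equal length.
Suppose that a block begins with free spaces $v\ne v'$, where $|v-v'|\le d$.
There are inputs $\omega$ and $\omega'$ for this block that bring the copies to
the same free space. Namely, nothing arrives during the first $d_0$
transmissions, and during the last one the copies receive volumes in
$[d_0-d,d_0]$ that differ by $v-v'$. These inputs come from a fixed finite
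family. So their probabilities under the true law ${\sf P}$ of the input of the
block are at least $c$.

Let $\delta=K^{-2/3}$. The first copy receives inputs with their true laws. The
second receives the same inputs, with one exception: in a block that begins
with $v\ne v'$, the input $\omega$ is replaced by $\omega'$ with probability
$\delta/{\sf P}(\omega)$. Each such block merges the copies with probability at
least $\delta$. Hence they merge within $K$ blocks with probability at least
$1-\exp(-K^{1/3})$. In that case they have the same $U_0$. At least $K$
transmissions follow the last block, so they also have the same $Y$, if we use
common auxiliary variables.

Given the joint past, the input of the second copy in a block has the law
${\sf P}'={\sf P}+\delta(\I_{\omega'}-\I_\omega)$ before merging, and
${\sf P}'={\sf P}$ afterwards. Let ${\cal L}$ be the product over the blocks of
the ratios ${\sf P}/{\sf P}'$, evaluated at these inputs. Under the measure with
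density ${\cal L}$ the second copy has its true law. The logarithms of the
factors are $O(\delta)$, and their conditional means are $O(\delta^2)$. Since
$K\delta^2=K^{-1/3}$, Azuma's inequality gives
$\P\{{\cal L}<e^{-\eta}\}\le\exp(-c\eta^2K^{1/3})$ for fixed $\eta>0$ and large
$N$. Hence the probabilities
$f_j=\P\{U_0=u,\,Y\in B\mid{\cal H},\,\nu_0=j\}$ satisfy
\[
f_{j'}\ge e^{-\eta}f_j-o(1/N),
\]
with a nonrandom remainder.

Put $F_j=\E[f_j;\,X=x,\,W\ge(d_0+2)K]$. By Lemma 3.3, $F_j=O(\ell)$ and
$1/N=O(\ell)$. As $\eta$ is arbitrary, $F_j-F_{j'}=o(\ell)$ for all
$j,j'\in S$. Since $\nu_0$ is independent of ${\cal H}$, relation (3.6) shows
that the left side in the lemma equals $q_jF_j+o(1/N)$. The lemma follows.

\medskip
Lemma 3.4 concerns all entries of the list, including the refused ones. The
last lemma shows that these can be neglected when the buffer is almost full.

\head{Lemma 3.5.} {\it For every fixed $u$ we have
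$\P\{X_0<d,\ U_0=u\}=o(\ell)$.}

\medskip
{\bf Proof.} By Lemma 3.3, every sequence of values of $N$ has a subsequence
along which all the limits
\begin{align*}
\mu(x,u,y)&=\lim\ell^{-1}\P\{X=x,\,U_0=u,\,Y=y\},\\
\bar\mu(x,u)&=\lim\ell^{-1}\P\{X=x,\,U_0=u\}
\end{align*}
exist. We must show that $\bar\mu(x,u)=0$ for $x<d$. Fatou's lemma, Lemma 3.3
and the bound $r_d\le c\ell$ give, for $t\ge1$,
\[
\sum_y\mu(x,u,y)\le\bar\mu(x,u),\quad
\sum_{x,\,u\le t}\bar\mu(x,u)\le ct,\quad
\sum_{x<d,\,u}\bar\mu(x,u)<\infty.\tag{3.7}
\]

{\it (i) A balance equation.} Let $\tilde\nu$ and the presented sizes
$\nu^{(1)},\dots,\nu^{(\tilde a)}$ be as in a step of the boundary chain. Attach
to each $\nu^{(k)}$ an auxiliary variable $\sigma^{(k)}$ as above, with the
limit law. Put
\[
\xi=(\xi_1,\xi_2)=\Big(\tilde\nu-\sum_k\nu^{(k)},\
\sum_k(\nu^{(k)}-\sigma^{(k)})\Big).
\]
This vector has mean zero and finite second moments. Its covariance matrix is
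nonsingular. Indeed, $\xi_1$ is not constant, and on $\{\tilde a\ge1\}$ the
variable $\xi_2$ remains random when all the sizes are given.

Given $(x,u,y)$, define $h=(h_1,h_2)$ as follows. If $\tilde\nu>x$, then
$h=-\xi$. Otherwise $h$ is the sum of $(\nu^{(k)},\sigma^{(k)}-\nu^{(k)})$ over
the sizes that are refused when the step starts from $u$. Put
\[
h_3=\max(0,-y-\xi_2-h_2),\qquad z=(u,y),\qquad z'=z+\xi+h+(0,h_3).
\]
Let $\int$ denote integration with respect to the product of $\mu$ and the law
of these random variables. We claim that
\[
\int[f(z')-f(z)]=0\tag{3.8}
\]
if $|f(u,y)|\le ce^{-\alpha_0(u+y)}$ for $u,y\ge0$ and some $\alpha_0>0$.

Put $Y'=\max(0,Y+\Delta_0)$. The pair $(U_1,Y')$ has the law that $(U_0,Y)$
would have with $T+1$ in place of $T$. Hence
\[
|\E f(U_1,Y')-\E f(U_0,Y)|\le cK^{-1}\E e^{-\alpha_0U_0}=o(\ell).
\]
If $U_0<N-d$, then $(U_1,Y')$ is obtained from $(X,U_0,Y)$ by the rule
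$z\mapsto z'$, applied to $\nu_0$ and the input of step 0. Given $\nu_0$, this
input is independent of $(X,U_0,Y)$. So after division by $\ell$, Lemma 3.4
allows us to pass to the limit on $\{U_0\le M,\,Y\le M'\}$. Since
$U_1\ge U_0-da_0-d$, we have
\[
|f(U_1,Y')|\le ce^{-\alpha_0U_0/2}+c\I\{U_0\le2da_0\}.
\]
By Lemma 3.3 the contribution of $U_0>M$ is therefore negligible as
$M\to\infty$. The conditional laws of $\Delta_0$ are tight, so the contribution
of $\{U_0\le M,\,Y>M'\}$ is negligible as $M'\to\infty$. This proves (3.8).

\smallskip
{\it (ii) We show that $\int h_1=0$.} First, $\int|h|<\infty$. On
$\{\tilde\nu>x\}$ this follows from the last part of (3.7). Elsewhere $h=0$
unless $u<d\tilde a$, and the mean of $|h|$ given the sizes is at most
$c\tilde a$. By (3.7) this part contributes at most $c\E\tilde a^2$.

Let $\tau$ be smooth and nondecreasing, with $\tau(t)=t$ for $t\ge-1$ and
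$\tau$ constant for $t\le-2$. For complex $\alpha,\beta$ with real parts at
least $\alpha_0>0$, and for $L\ge1$, put
\[
\phi(u,y)=e^{-\alpha\tau(u)-\beta\tau(y)},\qquad f(z)=L\phi(z/L).
\]
On the whole plane, $\phi$ and its derivatives up to order three are bounded by
$ce^{-\alpha_0u^+}$. Write (3.8) as
${\cal I}_1+{\cal I}_2+{\cal I}_3=0$, where
\begin{gather*}
{\cal I}_1=\int[f(z+\xi)-f(z)],\qquad
{\cal I}_2=\int[f(z+\xi+h)-f(z+\xi)],\\
{\cal I}_3=\int[f(z')-f(z+\xi+h)],
\end{gather*}
and let $L\to\infty$. By dominated convergence,
${\cal I}_2\to-\alpha\int h_1-\beta\int h_2$.

By (3.7), $\sum\mu(x,u,y)e^{-\alpha_0(u+s)^+/L}\le c(L+|s|)$ for real $s$.
Expand $f(z+\xi)$ about $z$ to second order, and sum the modulus of the
remainder against $\mu$. Let $0<\delta<1$. If $|\xi|\le\delta L$, Taylor's
formula bounds the result by $c\delta|\xi|^2$. If $|\xi|>\delta L$, estimating
each term separately bounds it by $c\delta^{-2}|\xi|^2$. Since $\E\xi=0$ and
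$\E|\xi|^2<\infty$, we obtain
\[
{\cal I}_1=\frac{\E(\alpha\xi_1+\beta\xi_2)^2}{2L}
\sum_{x,u,y}\mu(x,u,y)\phi(z/L)+o(1)=O(1).\tag{3.9}
\]
Thus ${\cal I}_3=O(1)$. For $\alpha=\beta=1$ its integrand is nonpositive and
tends to $-h_3$. Fatou's lemma gives $\int h_3<\infty$. Consequently
${\cal I}_3\to-\beta\int h_3$ for all admissible $\alpha$ and $\beta$.

The covariance matrix of $\xi$ is nonsingular, so the equation
$\E(s\xi_1+\xi_2)^2=0$ has a nonreal root $s$. Take the principal values
$\alpha=s^{1/2}$ and $\beta=s^{-1/2}$, which have positive real parts. Then
${\cal I}_1\to0$ by (3.9), and so $s\int h_1+\int(h_2+h_3)=0$. Taking imaginary
parts gives $\int h_1=0$. With ${\cal V}=\int h_1\I\{\tilde\nu\le x\}$ this
reads
\[
{\cal V}=\sum_{x,u,y}\mu(x,u,y)\sum_{j>x}\tilde q_j(j-\tilde m\tilde b_j).
\tag{3.10}
\]

{\it (iii) We show that}
\[
{\cal V}\ge\sum_{x,u}\bar\mu(x,u)\sum_{j>x}\tilde q_j\,j.\tag{3.11}
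\]
Fix $M$. By Lemma 3.4 and (2.4), the part of the right side with $u\le M$ is
the limit of
\[
\ell^{-1}\E[\nu_0J_0;\,U_0\le M]
=\ell^{-1}\E\sum_{k=t_0}^{t_1-1}\nu_kJ_k\I\{U_k\le M\}.\tag{3.12}
\]
The last sum is at most the volume $V$ refused in step 0, and
$V\le da_0\I\{U_0<da_0\}$. By (3.4), the contribution of $U_0>M'$ to the right
side of (3.12) is negligible as $M'\to\infty$. If $U_0\le M'$ and
$Q_{-K}\le K$, then $a_{-K}+\dots+a_{-1}\ge N/(2d)$. The latter event is
independent of $a_0$ and has probability $O(K/N^2)=o(\ell)$. So we may suppose
that $U_0\le M'$ and $Q_{-K}>K$.

Then $t_{-K}>0$. The list does not empty in steps $-K,\dots,-1$, and the
messages accepted in steps $-K,\dots,0$ are transmitted after step 0. For such a
message $i$ let $\hat\sigma_i$ be the volume that actually arrives during its
transmission. If message $k$ is refused in step 0, the list does not empty
before step $k$. Hence, for $0\le l\le K$,
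\[
U_k\ge U_k-U_{t_{-l}}\ge\sum_{i=t_{-l}}^{k-1}(1-J_i)(\nu_i-\hat\sigma_i).
\]
Let $\Sigma$ be the sum of $\sigma_i$ over the messages accepted during the
transmission of message 0. Let $\hat Y$ and $\hat\Sigma$ be $Y$ and $\Sigma$
computed with the $\hat\sigma_i$. We have shown that
$U_k\ge\hat Y-\hat\Sigma$. Given the history up to the end of step 0, these
$\hat\sigma_i$ have the same joint law as the $\sigma_i$. The remaining
contribution to (3.12) is therefore at most
\begin{multline*}
\ell^{-1}\E[V;\,U_0\le M',\,Y\le M+\Sigma]
\le\ell^{-1}\E[V;\,U_0\le M',\,Y\le M'']\\
+\ell^{-1}\E[da_0;\,U_0\le M',\,\Sigma>M''-M].
\end{multline*}
By Lemma 3.4 the first term on the right has a limit not exceeding ${\cal V}$.
The second is negligible as $M''\to\infty$, by Lemma 3.3, the uniform
integrability of $a_0$ and the tightness of the conditional laws of $\Sigma$.
Letting $M''$, $M'$ and $M$ tend to infinity in this order gives (3.11).

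\smallskip
Only $x<d$ contributes to (3.10) and (3.11), so both sums converge absolutely.
Comparing them and using the first part of (3.7), we get
\[
\sum_{x,u,y}\mu(x,u,y)\sum_{j>x}\tilde q_j\tilde m\tilde b_j\le0.
\]
Since $\tilde q_d\tilde b_d>0$, it follows that $\mu(x,u,y)=0$ for $x<d$. Then
${\cal V}=0$ by (3.10), and (3.11) gives $\bar\mu(x,u)=0$ for $x<d$. The lemma
is proved.

\section{Asymptotic results for the refused load and the busy period}
\indent

In this section the sizes need not be bounded.

\head{Theorem 4.1.} {\it Under condition {\rm (A)},
\[
\ell=\Psi_N(1+o(1)).\tag{4.1}
\]
If $C<\infty$, then also
\[
\lim_{N\to\infty}\frac{\E P}{n}=\frac{e^{2C/\tilde\varrho_2}-1}{C},\tag{4.2}
\]
where the right side means $2/\tilde\varrho_2$ for $C=0$.}

\medskip
{\bf Proof.} Let $C<\infty$. Choose $f$ on $[0,\infty)$ with bounded
derivatives of orders one to three, such that $f'(0)=0$ and
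$Cf'+\frac12\tilde\varrho_2f''=1$ on $[0,2]$. Then $f'(1)=1/\psi(C)$. Apply
(2.2) to $F(x)=n^2f(x/n)$. The variable $a_0$ is independent of $Q_0$, and
$a_0^2$ is uniformly integrable. So the first term of (2.2) equals
\[
\E\big[\varepsilon nf'(Q_0/n)+\tfrac12\tilde\varrho_2f''(Q_0/n)\big]+o(1),
\]
which is $1+o(1)$ by Lemma 3.2. The second term is
$O(\pi_0)=O(\ell+|\varepsilon|)$.

The right side of (2.2) is $n\E[a_0J_0f'(\vartheta)]$, where $n\vartheta$ lies
between $Q_0-1$ and $Q_0+a_0-1$. By Lemma 3.2 and the bound
$\E[a;\,a>\delta n]=o(1/N)$, it equals $n\ell[f'(1)+O(\delta)]+o(1)$ for every
$\delta>0$. Hence $n\ell\to\psi(C)$, which is (4.1).

Now (2.3) gives $n\pi_0\to\psi(C)-C=\psi(-C)$. Also $r\to0$, since the sizes
are tight and $\ell\to0$ implies $q_jr_j\to0$ for each $j$. Relation (4.2)
follows from (2.3).

Let $C=\infty$, so that $\Psi_N\sim\varepsilon$. Let $\varphi\in(0,1)$ solve
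$\E\varphi^a=\varphi$. The inequality
$\E\varphi^a\le1-\varrho(1-\varphi)+\frac12\varrho_2(1-\varphi)^2$ gives
$1-\varphi\ge2\varepsilon/\varrho_2$. For $F(x)=-\varphi^x$ the first term of
(2.2) vanishes. Using $1-\varphi^a\le a(1-\varphi)$ and Lemma 3.2, we obtain
\[
\pi_0\le\E[a_0J_0\varphi^{Q_0-1}]\le\ell\varphi^{n/2-1}+o(1/N).
\]
This is $o(\ell)$, because $\varepsilon n\to\infty$ and $\ell\ge\varepsilon$.
By (2.3), $\ell\sim\varepsilon$. The theorem is proved.

\head{Special cases.} If $b_j$ does not depend on $j$, then
$r=\ell/\varrho\sim\Psi_N$. If $b_j$ is proportional to $j$, then the fraction
of refused packets is $m^{-1}\sum jq_jr_j=\ell/\varrho\sim\Psi_N$.

\head{Note.} The proof also covers the substitute model of [2] in its
stationary regime. There message $i$ is refused when it finds more than
$\zeta_i$ messages. We suppose that $(\zeta_i)$ is stationary and independent
of the arrivals and transmission times, and that each $\zeta_i$ is distributed
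as $\max\{k:\nu_1+\dots+\nu_k\le N\}$.

Include this sequence in every $\F_i$, and count each message as one unit of a
capacity close to $n$. Call $i$ irregular if $|\zeta_i-n|>\eta n$. By Lemma 3.1
this has probability $o(1/N)$. By the maximal ergodic inequality we may require
on ${\cal G}$ that 0 is regular and that each $[s,0)$ has at most $\eta|s|$
irregular indices. A list holds at most $(1+2\eta)n$ accepted regular messages,
and a refused regular message finds more than $(1-\eta)n$ messages. The
estimates of Lemma 3.2 thus change only by terms $O(\eta(N+|s|))$, and (4.1)
follows as before. In this model $\ell=\varrho r$. So (A) implies
$r\sim\Psi_N$, and (1.1) holds there without a third moment or bounded sizes.

\section{Asymptotic behavior of the loss probabilities}
\indent

We now divide the refused load among the sizes.

\head{Theorem 5.1.} {\it Let conditions {\rm (A)} and {\rm (B)} hold, and let
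$\kappa_j$ and $\kappa$ be given by {\rm (2.5)}. Then
\[
r_j=\kappa_j\Psi_N(1+o(1)),\qquad j\in S,\tag{5.1}
\]
and, for arbitrary corruption probabilities $p_j$,
\[
\Pi=p+\Psi_N\Big[\sum_{j\in S}\tilde q_j(1-p_j)\kappa_j+o(1)\Big].\tag{5.2}
\]
If $C<\infty$, then also $\E R\to\kappa\,e^{2C/\tilde\varrho_2}$.}

\medskip
{\bf Proof.} By Lemma 3.3, every sequence of values of $N$ has a subsequence
along which $w^*(u)=\lim\ell^{-1}\P\{U_0=u\}$ exists for all $u$. Lemmas 3.4
and 3.5 give
\[
\ell^{-1}\P\{U_0=u,\,J_0=0,\,\nu_0=j\}\to\tilde q_jw^*(u),\qquad
\ell^{-1}\P\{U_0=u,\,J_0=1\}\to0.
\]
Thus on each event $\{U_0=u\}$ step 0 becomes in the limit a step of the
boundary chain.

Divide the identity $\P\{U_1=v\}=\P\{U_0=v\}$ by $\ell$. If $U_1=v$ and
$U_0>2(v+d)$, then $U_0\le2da_0$. So (3.4) allows us to pass to the limit, and
$w^*$ is invariant for the boundary chain.

By (2.4), $r_j$ is the expected number of messages that arrive in step 0 and
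find less than $j$ free places. This number is at most $a_0\I\{U_0<da_0\}$.
Using (3.4) again, we get
\[
\frac{r_j}{\ell}\to\sum_uw^*(u)\theta_j(u).
\]
These limits are finite, and by (1.2) their sum with weights
$\tilde q_j\tilde b_j$ equals 1. So $w^*\ne0$, and by Lemma 2.2 it is a
positive multiple of $w$. Hence the $\theta_j$ are finite and
$r_j/\ell\to\kappa_j$, whichever subsequence was chosen.

Theorem 4.1 now gives (5.1), and (1.2) gives (5.2). For $C<\infty$ the renewal
reward theorem gives
$\E R=r/\pi_0\to\kappa\psi(C)/\psi(-C)=\kappa e^{2C/\tilde\varrho_2}$. The
theorem is proved.

\head{Theorem 5.2.} {\it Let {\rm (A)} and {\rm (B)} hold with $0<C<\infty$,
and let $p/\varepsilon\to D<\infty$. Then
\[
\Pi=\Big(D+\kappa\,\frac{e^{2C/\tilde\varrho_2}}{e^{2C/\tilde\varrho_2}-1}\Big)
\varepsilon+o(\varepsilon).\tag{5.3}
\]
If $\tilde b_j$ is constant on $S$, then $\kappa=1$. If it is not constant,
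then $\kappa<1$ when it is nondecreasing, and $\kappa>1$ when it is
nonincreasing.}

\medskip
{\bf Proof.} All $p_j$ tend to zero, so (5.3) follows from (5.2). Since
$\sum\tilde q_j\tilde b_j\kappa_j=\sum\tilde q_j\tilde b_j=1$, we have
\[
1-\kappa=\sum_{i<j}\tilde q_i\tilde q_j(\tilde b_j-\tilde b_i)
(\kappa_j-\kappa_i).
\]
The remaining statements follow because $\kappa_j$ is strictly increasing.

\head{Special case.} Let $\tilde\chi$ be exponential and independent of
$\tilde\nu$. Consider the walk on $\{0,1,\dots\}$ that makes each of the jumps
$\pm j$ at rate $\tilde q_j$ whenever it can. The boundary chain is this walk
observed after its upward jumps. The walk is symmetric, so the counting measure
is invariant for it. Hence $\theta_j$ is proportional to $j$, and
$\kappa_j=j/\tilde m$. At load 1, relation (5.1) becomes $r_j\sim j/N$.

\section{The effect of redundant packets}
\indent

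A redundant packet makes corruption less likely, but it raises the load. To
stay near the critical load we add it to only a small fraction of the messages.

Let (A) and (B) hold with $C<\infty$, and let $p_i\to\tilde p_i<1$ for
$i\in S$. Suppose that $j,j+1\in S$ and that
$\beta=\tilde b_{j+1}-\tilde b_j>0$. Fix $s>0$, and give each message of size
$j$, independently, a redundant packet with probability $s/(nq_j)$. Such a
message is transmitted as one of size $j+1$. Its corruption probability falls
to $p_j-\gamma$, where $\gamma>0$ is fixed.

The new system has the same limit law, and hence the same constants $\kappa_i$.
The parameter $C$ becomes $C+\beta s$, and $p$ becomes $p-\gamma s/n$. Put
$\kappa^*=\sum\tilde q_i(1-\tilde p_i)\kappa_i$. By (5.2), the new loss
probability $\breve\Pi$ satisfies
\[
\lim_{N\to\infty}n(\breve\Pi-\Pi)
=-\gamma s+\kappa^*[\psi(C+\beta s)-\psi(C)].\tag{6.1}
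\]
The function $\psi(x)=\frac x2[1+\coth(x/\tilde\varrho_2)]$ is strictly convex,
and $\psi'$ increases from 0 to 1. So there are three cases.

If $\gamma\le\kappa^*\beta\psi'(C)$, the limit (6.1) is positive for every
$s>0$, and redundancy increases the losses. If $\gamma\ge\kappa^*\beta$, the
limit is negative and decreases with $s$. Between these thresholds it has a
unique minimum, which is negative and is attained where
\[
\psi'(C+\beta s)=\frac{\gamma}{\kappa^*\beta}.
\]

\section*{References}
\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}

\item {\sc V.M.Abramov}, {\em On a property of a refusals stream}. J. Appl.
Probab. 34 (1997) pp. 800--805.

\item {\sc V.M.Abramov}, {\em Asymptotic behavior of the number of lost
messages}. SIAM J. Appl. Math. 64 (2004) pp. 746--761; arXiv:math/0505596.

\item {\sc V.M.Abramov}, {\em Tak\'acs' asymptotic theorem and its
applications: A survey}. Acta Appl. Math. 109 (2010) pp. 609--651.

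\item {\sc M.Arnaudon, A.Thalmaier and F.-Y.Wang}, {\em Harnack inequality and
heat kernel estimates on manifolds with curvature unbounded below}. Bull. Sci.
Math. 130 (2006) pp. 223--233.

\item {\sc R.Atar and M.Shifrin}, {\em An asymptotic optimality result for the
multiclass queue with finite buffers in heavy traffic}. Stochastic Systems 4
(2014) pp. 556--603.

\item {\sc A.Baiocchi}, {\em Asymptotic behaviour of the loss probability of
the $M/G/1/K$ and $G/M/1/K$ queues}. Queueing Systems 10 (1992) pp. 235--248.

\item {\sc L.E.Baum and M.Katz}, {\em Convergence rates in the law of large
numbers}. Trans. Amer. Math. Soc. 120 (1965) pp. 108--123.

\item {\sc A.Braverman, J.G.Dai and M.Miyazawa}, {\em Heavy traffic
approximation for the stationary distribution of a generalized Jackson network:
The BAR approach}. Stochastic Systems 7 (2017) pp. 143--196.

\item {\sc F.N.Gouweleeuw}, {\em The loss probability in finite-buffer queues
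with batch arrivals and complete rejection}. Probab. Engrg. Inform. Sci. 8
(1994) pp. 221--227.

\item {\sc D.G.Kendall}, {\em Some problems in the theory of queues}. J. Roy.
Statist. Soc. Ser. B 13 (1951) pp. 151--185.

\item {\sc M.I.Reiman}, {\em A multiclass feedback queue in heavy traffic}.
Adv. Appl. Probab. 20 (1988) pp. 179--207.

\item {\sc M.I.Reiman and R.J.Williams}, {\em A boundary property of
semimartingale reflecting Brownian motions}. Probab. Theory Related Fields 77
(1988) pp. 87--97.

\item {\sc O.Tikhonenko, M.Zi\'o\l kowski and S.Stachowiak}, {\em On the
question of loss characteristics estimation in queueing systems with limited
customers' total volume}. Bull. Pol. Acad. Sci. Tech. Sci. 74(5) (2026),
article 1631.

\item {\sc W.Whitt}, {\em Heavy-traffic limits for loss proportions in
single-server queues}. Queueing Systems 46 (2004) pp. 507--536.

\item {\sc B.Zwart}, {\em Loss rates in the single-server queue with complete
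rejection}. Math. Methods Oper. Res. 81 (2015) pp. 299--315.

\end{enumerate}

\end{document}
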